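\documentclass[a4paper,11pt]{article}
\usepackage[left=3.25cm, right=3.25cm, top=4cm]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathbb Q}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\vcsp}{VCSP}
\DeclareMathOperator{\opt}{opt}

\begin{document}

\title{Piecewise Linear Valued Constraint Satisfaction Problems with Restricted Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
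\maketitle

\begin{abstract}
The valued constraint satisfaction problem for piecewise linear cost functions is known to be tractable for a fixed number of variables. Assuming the exponential time hypothesis, we determine all classes of hypergraphs on which it is tractable, with no bound on the arities. Feasibility can be decided in polynomial time exactly on the classes of bounded \emph{Helly number} $\kappa$. Our algorithm takes time $L^{O(\kappa^2)}$ on inputs of size $L$, and this exponent is optimal. On the same classes, non-negative costs admit a fully polynomial-time approximation scheme. The infimum can be computed exactly in polynomial time if, and only if, in addition no connected instance has many cost functions of large arity.
\end{abstract}

\section{Introduction}

In a \emph{valued constraint satisfaction problem} (\emph{VCSP}) one has to minimise a sum of cost functions, each applied to some of the variables. The summands are called \emph{constraints}, and the cost $+\infty$ marks forbidden tuples. One can look for tractable cases by restricting the cost functions, or by restricting the \emph{hypergraph} of the instance, which records which variables occur in which constraints.

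Over finite domains, restrictions of the second kind have a well-developed theory. For bounded arities, Grohe~\cite{Grohe} proved, under a standard hypothesis, that bounded treewidth up to homomorphic equivalence is the only source of tractability. Carbonnel, Romero and \v{Z}ivn\'y~\cite{CRZ} extended his classification to valued constraints. For unbounded arities, Marx~\cite{Marx} characterised the classes of hypergraphs on which feasibility is fixed-parameter tractable.

Over the rational numbers, a natural class of cost functions is that of the \emph{piecewise linear} (\emph{PL}) ones. It covers linear programming, disjunctive programming~\cite{Balas}, and all finite-domain VCSPs. Here bounded treewidth is not enough, because \textsc{Subset Sum} can be written along a path. Accordingly, the algorithms for bounded treewidth over numeric domains need difference constraints with small constants~\cite{DJOO}, allow the constraints to be slightly violated~\cite{BienstockMunoz}, or take exponential time~\cite{Wu}. On the positive side, Bodirsky, Mamino and Viola~\cite{BMV} solved the PL VCSP in polynomial time for a fixed number of variables. A fixed number of constraints is tractable as well, by one linear program for each choice of pieces. This raises the question of what the two cases have in common, and of which other structures are tractable.

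In this paper we answer this question for every class of hypergraphs. The answer depends on two parameters. A \emph{linking tree} of a hypergraph $H$ is a tree whose nodes are distinct constraints and whose edges are labelled by distinct variables, such that the label of an edge occurs in both of its ends.
\begin{itemize}
\item The \emph{Helly number} $\kappa(H)$ is the largest number of nodes of a linking tree of $H$. It equals the largest size of a minimal unsatisfiable family of closed polyhedral constraints on $H$ (Lemma~\ref{lem:helly}).
\item The \emph{arity index} $\lambda(H)$ is the largest $k$ such that some connected component of $H$ has at least $k$ constraints of arity at least $k$.
\end{itemize}
We write $\vcsp(\HH)$ for the PL VCSP on instances whose hypergraph belongs to the class $\HH$, and ETH for the exponential time hypothesis.

\begin{theorem}\label{thm:main}
Let $\HH$ be any class of hypergraphs.
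\begin{enumerate}[(1)]
\item If $\kappa$ and $\lambda$ are bounded on $\HH$, then $\vcsp(\HH)$ can be solved exactly in polynomial time.
\item If $\kappa$ is bounded and $\lambda$ is not, then feasibility can be decided in polynomial time, and there is a fully polynomial-time approximation scheme for non-negative costs. However, unless ETH fails, $\vcsp(\HH)$ cannot be solved exactly in polynomial time, even for non-negative costs.
\item If $\kappa$ is unbounded, then feasibility cannot be decided in polynomial time, unless ETH fails.
\end{enumerate}
If $\HH$ is recursively enumerable, ETH can be replaced by $\mathrm{FPT}\neq\mathrm{W}[1]$.
\end{theorem}

The classification is quantitative. For inputs of size $L$ we decide feasibility in time $L^{O(\kappa^2)}$. Under ETH, the exponent has to be $\Omega(\kappa)$ on every single hypergraph, and $\Omega(\kappa^2)$ in the worst case. Likewise, the best exponent for exact optimisation is polynomially related to $\kappa+\lambda$. We also derive an analogue of Grohe's theorem for relational structures of unbounded arity (Corollary~\ref{cor:cores}).

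Instances with $d$ variables have $\kappa\leq d+1$ and $\lambda\leq d$, and instances with $m$ constraints have $\kappa,\lambda\leq m$, so both cases above fall under (1). For an example of (2), suppose that only $d$ variables are shared, while each constraint has any number of private variables, as in a two-stage problem with many scenarios. Then still $\kappa\leq d+1$. The private variables cannot be eliminated, because a planar projection of a polytope may have exponentially many edges~\cite{AmentaZiegler}. Nevertheless feasibility is tractable, whereas exact optimisation is NP-hard already for $d=1$ (Proposition~\ref{prop:star}).

Several ingredients have precedents. The use of Helly-type theorems in optimisation is classical~\cite{Amenta}, and our way of growing a tree from a matching is as in a theorem of Lov\'asz~\cite{Lovasz}. Finite sets of candidate values were used for homogeneous PL cost functions in~\cite{BMVsampling}, and vertices of linear programs of small treedepth were studied in~\cite{BKO}. The idea that a linear program with steeply graded costs can follow the digits of a single parameter underlies the constructions in~\cite{AmentaZiegler} and the hardness proof for bilevel programs in~\cite{SugishitaCarvalho}. In a VCSP these graded costs become part of the objective, and the point of Proposition~\ref{prop:star} is to make them cancel.

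\section{Preliminaries}

A \emph{polyhedral set} is the set of rational solutions of finitely many weak or strict linear inequalities. A \emph{polyhedron} is a polyhedral set given by weak inequalities only.

\begin{definition}
A \emph{PL cost function} $f\colon\Q^r\to\Q\cup\{+\infty\}$ is given by a finite list of \emph{pieces} $(C_j,\ell_j)$, where $C_j$ is a polyhedral set and $\ell_j$ is an affine function, via
\[f(x)=\min\{\ell_j(x)\mid x\in C_j\},\qquad \min\emptyset=+\infty.\]
All coefficients are rational and written in binary. We call $f$ \emph{piecewise constant} if all the $\ell_j$ are constant.
\end{definition}

In~\cite{BMV} the sets $C_j$ are required to be disjoint. Our algorithms do not need this, and our hard instances satisfy it, so the results hold under either convention.

\begin{definition}
A \emph{hypergraph} $H$ consists of a finite set $V$ of variables, a finite set $E$ of constraints, and a \emph{scope} $S_e\subseteq V$ for each $e\in E$, such that the scopes cover $V$. The \emph{arity} of $e$ is $|S_e|$. Scopes may be repeated or empty.

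An \emph{instance} on $H$ assigns to each $e\in E$ a PL cost function $f_e$ in the variables $S_e$. The task is to compute
\[\opt=\inf_{x\in\Q^V}\ \sum_{e\in E}f_e(x|_{S_e})\]
and to decide whether this infimum is attained. The instance is \emph{feasible} if $\opt<+\infty$. Its size is denoted by $L$.
\end{definition}

We regard the set $C_j$ of a piece also as a subset of $\Q^V$. A \emph{selection} chooses one piece for each constraint, and it is \emph{consistent} if the chosen sets have a common point. Paths and components refer to the bipartite incidence graph between $V$ and $E$. For $Y\subseteq V$, the hypergraph $H-Y$ arises by removing $Y$ from $V$ and from all scopes. Removing variables or constraints does not increase $\kappa$. The number $\kappa=\kappa(H)$ can be found by exhaustive search in time $L^{O(\kappa)}$.

We use the following facts on linear programming (see~\cite{Schrijver}, and~\cite{BMV} for strict inequalities). In polynomial time one can test whether a polyhedral set is empty, find a point in it, compute the infimum of an affine function on it, and decide whether the infimum is attained. In particular, such points and finite infima have polynomial size. We also need the enumeration on which the algorithm of~\cite{BMV} is based.

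\begin{lemma}[\cite{BMV}, Section 3]\label{lem:arr}
The signs of $s\geq2$ affine functions partition $\Q^p$ into at most $\sum_{i=0}^p2^i\binom si$ non-empty polyhedral sets. These can be listed in time $s^{O(p)}$ times a polynomial in the size of the coefficients.
\end{lemma}

ETH states that, for some $\gamma>0$, \textsc{3-Sat} with $\nu$ variables cannot be solved in time $2^{\gamma\nu}\nu^{O(1)}$. In the problem \textsc{$k$-Sum} we are given non-empty finite sets $A_1,\dots,A_k$ of integers in binary, and ask whether $0\in A_1+\dots+A_k$. It is W[1]-hard with parameter $k$~\cite{DowneyFellows,ALW}. The following bound is also well known (cf.~\cite{PatrascuWilliams}).

\begin{lemma}\label{lem:ksum}
Under ETH there is $\gamma_0>0$ such that, for every sufficiently large $k$, \textsc{$k$-Sum} on inputs of size $L$ cannot be solved in time $O(L^{\gamma_0k})$.
\end{lemma}

\begin{proof}
The textbook reduction from \textsc{3-Sat} to \textsc{Subset Sum} uses two numbers per variable and per clause. By the sparsification lemma~\cite{IPZ}, there is therefore $\gamma_0>0$ such that \textsc{Subset Sum} with $\nu$ numbers cannot be solved in time $2^{\gamma_0\nu}$ times a polynomial. Split the numbers evenly into $k$ groups, let $A_i$ consist of the subset sums of the $i$-th group, and subtract the target from the elements of $A_1$. The resulting instance has size $2^{\nu/k}$ times a polynomial.
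\end{proof}

\section{The Helly Number of a Hypergraph}

Let $T$ be a linking tree with node set $B$, and orient its edges arbitrarily. For $e\in B$, let $\partial_e$ be the sum of the variables labelling the edges that enter $e$, minus the sum of those labelling the edges that leave $e$. This is a linear form in the variables $S_e$. For all rational numbers $b_e$,
\begin{equation}\label{eq:flow}
\text{the system }\ \partial_e=b_e\ \ (e\in B)\ \text{ is solvable}\iff\sum_{e\in B}b_e=0.
\end{equation}
Indeed, the forms $\partial_e$ add up to zero. Conversely, if the $b_e$ add up to zero, we obtain a solution by assigning to each label the sum of the $b_e$ over the side of the tree into which its edge points.

\begin{lemma}\label{lem:helly}
For each constraint $e$ of $H$, let $P_e\subseteq\Q^V$ be a polyhedron defined by inequalities in the variables $S_e$. Every inclusion-minimal $B\subseteq E$ with $\bigcap_{e\in B}P_e=\emptyset$ is the node set of a linking tree. Conversely, the node set of every linking tree arises in this way.
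\end{lemma}

\begin{proof}
The converse follows from~\eqref{eq:flow} by taking $P_e=\{\partial_e=1\}$ for the nodes of the tree.

Let $B$ be minimal. By Farkas' lemma there are affine functions $g_e$ in the variables $S_e$, for $e\in B$, such that $g_e\geq0$ on $P_e$ and $\sum_{e\in B}g_e=-1$. Let $a_e\in\Q^V$ be the linear part of $g_e$, so that $\sum_{e\in B} a_e=0$.

We claim that every proper subfamily of $(a_e)_{e\in B}$ is linearly independent. Otherwise $\sum\mu_ea_e=0$ for some non-zero vector $\mu$ with a zero entry, and $\sum\mu_eg_e$ is a constant $c$. The numbers $\mu'_e=\mu_e+c$ are not all zero and satisfy $\sum\mu'_eg_e=0$. After multiplying them by a non-zero scalar we have $\max_e\mu'_e=1$. Then $\sum(1-\mu'_e)g_e=-1$, where the coefficients are non-negative and one of them vanishes. This contradicts the minimality of $B$.

Fix $r\in B$. By the claim, there is a set $X$ of $|B|-1$ variables such that the matrix with rows $a_e|_X$, for $e\in B\setminus\{r\}$, is non-singular. Restriction to $X$ is then injective on the span of all the $a_e$. A non-zero term of the determinant gives a bijection $\pi\colon B\setminus\{r\}\to X$ with $\pi(e)\in S_e$.

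We grow a linking tree from the single node $r$. Suppose that we have one with node set $B'\subsetneq B$ and label set $\pi(B'\setminus\{r\})$. The vectors $a_e|_X$ for $e\in B'$ are independent, so together they involve at least $|B'|$ variables. Hence some $a_e$ with $e\in B'$ involves a variable $\pi(e')$ with $e'\notin B'$. We attach $e'$ to $e$ by an edge labelled $\pi(e')$, and continue until $B'=B$.
\end{proof}

\begin{corollary}\label{cor:basis}
Suppose that the polyhedra $P_e$ have a common point and that the variable $y$ has a finite minimum $a$ on their intersection. Then $a$ is also the minimum of $y$ on the intersection of at most $\kappa(H)$ of them.
\end{corollary}

\begin{proof}
For $B\subseteq E$ let $a_B\leq a$ be the infimum of $y$ on $\bigcap_{e\in B}P_e$. Choose $a'<a$ larger than every $a_B$ that differs from $a$. Add a constraint $*$ with scope $\{y\}$ and polyhedron $\{y\leq a'\}$. A minimal family with empty intersection has the form $B\cup\{*\}$, and $a_B\geq a'$ forces $a_B=a$. By Lemma~\ref{lem:helly}, this family is the node set of a linking tree. The node $*$ has only one variable, so it is a leaf. Removing it shows that $|B|\leq\kappa(H)$.
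\end{proof}

The Helly number also controls how quickly a hypergraph falls apart when variables are removed. A \emph{decomposition} of a connected hypergraph $H$ is a rooted tree of connected hypergraphs, with root $H$, in which each inner node $K$ has a distinguished variable $y_K$ and has as its children the components of $K-\{y_K\}$.

\begin{lemma}\label{lem:dec}
For a connected hypergraph $H$ one can compute in polynomial time a decomposition in which every branch has at most $\kappa(H)-1$ inner nodes and every leaf has at most $\kappa(H)$ constraints.
\end{lemma}

\begin{proof}
Along with each node $K$ we construct a linking tree $T_K$ of $H$ that contains at least one constraint of $K$, and whose labels are exactly the variables removed on the way from the root to $K$. For the root we take a single constraint.

If all constraints of $K$ belong to $T_K$, we make $K$ a leaf. Otherwise, since $K$ is connected, it has constraints $e$ in $T_K$ and $e'$ not in $T_K$ that share a variable $y$ of $K$. We put $y_K=y$. Note that $y$ is not a label of $T_K$. Let $K'$ be a component of $K-\{y\}$.
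\begin{itemize}
\item If $K'$ contains a node of $T_K$, we obtain $T_{K'}$ by attaching $e'$ to $e$ with the label $y$.
\item Otherwise we pick a constraint $e''$ of $K'$ with $y\in S_{e''}$, which exists because $K$ is connected. We obtain $T_{K'}$ by attaching $e''$ to $e$ with the label $y$.
\end{itemize}
At depth $j$ the tree $T_K$ has $j+1\leq\kappa(H)$ nodes, which gives both bounds. Nodes of the same depth have disjoint sets of constraints, so the decomposition has polynomial size.
\end{proof}

\begin{remark}
For arities at most $r$, the Helly number is bounded if, and only if, the treedepth $h$ of the primal graph is bounded. (In this graph two variables are adjacent if they share a scope.) Indeed, Lemma~\ref{lem:dec} gives $h\leq\kappa-1+\kappa r$. Conversely, the labels of a linking tree induce a connected subgraph, and removing one variable splits the tree into at most two linking trees, so $\kappa\leq2^h$ by induction on $h$. Thus, for bounded arities, Theorem~\ref{thm:main} puts the border of tractability at treedepth.
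\end{remark}

\section{PL VCSPs with Bounded Helly Number}

Throughout this section, $\kappa$ and $\lambda$ refer to the hypergraph of the input, which we assume to have at least one variable. We begin with piecewise constant costs.

\begin{theorem}\label{thm:const}
Instances with piecewise constant cost functions can be solved in time $L^{O(\kappa^2)}$, and an optimal assignment can be found within the same time. In particular, the feasibility of any PL instance can be decided in time $L^{O(\kappa^2)}$.
\end{theorem}

\begin{proof}
We have to find a consistent selection of least total cost; an assignment is then obtained by linear programming. Components can be treated separately, so we assume that $H$ is connected and decompose it by Lemma~\ref{lem:dec}.

We first make the pieces closed and bounded. There is $q=L^{O(1)}$ such that every consistent selection has a common point in $[-2^q,2^q]^V$ that satisfies its strict inequalities with slack at least $2^{-q}$. In every piece we replace each inequality $g<0$ by $g\leq-2^{-q}$, and add the bounds $|x|\leq2^q$ for the variables of the scope. The consistent selections remain the same.

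We claim that Algorithm~\ref{alg:helly}, called on a node $K$ and on values $\sigma$ for the variables removed above $K$, returns the least cost of a selection for $K$ that is consistent after substituting $\sigma$. This is clear for leaves. Let $K$ be an inner node. Its children have no variables in common, so by induction every finite value in the final minimum is the cost of a consistent selection. Conversely, take an optimal consistent selection. Its pieces intersect in a non-empty polytope, on which $y_K$ has a minimum $a$. Corollary~\ref{cor:basis}, applied to $K$, shows that $a\in D$. The selection remains consistent after substituting $a$ for $y_K$, so the recursive calls for this value of $a$ return at most its cost. This proves the claim. An optimal selection is recovered by recording where the minima are attained.

There are at most $L$ pieces, so every call solves at most $L^\kappa$ linear programs, and $|D|\leq L^\kappa$. At depth $j\leq\kappa-1$ there are at most $|E|\,L^{\kappa j}$ calls. It remains to bound the numbers involved. Substitution changes only the constant terms of the inequalities. By Cramer's rule, each $a\in D$ is therefore an affine combination of the values in $\sigma$ with coefficients of size $L^{O(1)}$. As $\kappa\leq L$, all numbers have size $L^{O(1)}$, and the algorithm runs in time $L^{\kappa^2+O(1)}$.

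To decide feasibility, replace all the affine functions $\ell_j$ by $0$.
\end{proof}

\begin{algorithm}[ht]
\SetAlgoNoLine
\KwIn{a node $K$ of the decomposition, and values $\sigma$ for the variables removed above $K$.}
\KwOut{the least cost of a consistent selection for $K$ under $\sigma$, or $+\infty$.}
substitute $\sigma$ in the pieces of the constraints of $K$\;
\If{$K$ is a leaf}{
 test all selections for $K$ for consistency\;
 \Return{the least cost of a consistent one}\;}
$D:=\emptyset$\;
\For{each $\kappa$-tuple of pieces of $K$, with sets $C_1,\dots,C_\kappa$}{
 \If{$y_K$ has a finite minimum $a$ on $C_1\cap\dots\cap C_\kappa$}{$D:=D\cup\{a\}$\;}}
\Return{$\min_{a\in D}\ \sum_{K'\text{ child of }K}\textsc{Solve}(K',\sigma\cup\{y_K\mapsto a\})$}\;
\caption{$\textsc{Solve}(K,\sigma)$, for piecewise constant cost functions}
\label{alg:helly}
\end{algorithm}

Rounding reduces the approximation of general costs to this case.

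\begin{theorem}\label{thm:fptas}
Given an instance with non-negative cost functions and a rational $\varepsilon\in(0,1]$, one can decide in time $(L/\varepsilon)^{O(\kappa^2)}$ whether $\opt=0$ or $\opt=+\infty$, and otherwise find an assignment of cost at most $(1+\varepsilon)\opt$.
\end{theorem}

\begin{proof}
We may assume that $1/\varepsilon$ is an integer. Let $m=|E|$ and $\mu=\inf_x\max_ef_e(x)$, so that $\mu\leq\opt\leq m\mu$. For a suitable selection, $\mu$ is the infimum of an affine function on a polyhedral set of polynomial size. Hence $\mu\in\{0,+\infty\}$ or $2^{-q}<\mu<2^q$, for an integer $q=L^{O(1)}$.

By Theorem~\ref{thm:const}, applied to the sets $C_j\cap\{\ell_j\leq t\}$, we can test whether some assignment satisfies $f_e\leq t$ for all $e$. We do so for $t=2^{-q},2^{-q+1},\dots,2^q$. If the first test succeeds then $\opt=0$, and if the last one fails then $\opt=+\infty$. Otherwise the least successful $t$ satisfies $t/2\leq\opt\leq mt$.

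Put $\omega=\varepsilon t/(4m)$, and replace every piece $(C,\ell)$ by the constant pieces
\[(C\cap\{\ell\leq i\omega\},\ i\omega),\qquad 0\leq i\leq 8m^2/\varepsilon.\]
The new cost functions satisfy $\tilde f_e\geq f_e$ everywhere, and $\tilde f_e\leq f_e+\omega$ wherever $f_e\leq2mt$. Some assignment has original cost at most $\opt+\varepsilon t/4\leq2mt$, and its new cost is at most $\opt+\varepsilon t/2\leq(1+\varepsilon)\opt$. So it suffices to solve the new instance, which has the same hypergraph, by Theorem~\ref{thm:const}.
\end{proof}

For exact optimisation the arity index enters the exponent.

\begin{theorem}\label{thm:exact}
The infimum of a PL instance can be computed, and its attainment decided, in time $L^{O(\kappa^4\lambda^3)}$.
\end{theorem}

\begin{proof}
We may again assume that $H$ is connected. Call a constraint \emph{large} if its arity exceeds $\lambda$, and \emph{small} otherwise. By the definition of $\lambda$, at most $\lambda$ constraints are large. We compute the optimal cost of the small constraints as an explicit function of a few parameters, and then deal with the large ones by linear programming.

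\medskip\noindent\emph{The parameters.}
Let $Y$ be the set of variables that occur both in a large and in a small constraint. For a large constraint $e$, take a maximal linking tree that is a star with centre $e$ and with small constraints as its other nodes. By maximality, every variable of $Y\cap S_e$ occurs in one of these at most $\kappa-1$ small constraints. Hence $|Y|\leq\kappa\lambda^2$.

Introduce two further variables $\delta$ and $R$. In each piece of a small constraint, replace every inequality $g<0$ by $g+\delta\leq0$, and add $-R\leq x\leq R$ for the variables $x$ of the scope. For $\delta>0$ this does not lower the cost of any assignment, and each assignment keeps its cost if $\delta$ is small enough and $R$ is large enough. Let $u\in\Q^p$, with $p=|Y|+2$, denote the values of $Y$, $\delta$ and $R$. Let $F(u)$ be the minimum total cost of the small constraints over their remaining variables. For fixed $u$ their pieces are closed and bounded, so this minimum is attained or is $+\infty$. The problem
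\begin{equation}\label{eq:reduced}
\text{minimise }\ F(u)+\sum_{e\text{ large}}f_e\ \text{ subject to }\ \delta>0
\end{equation}
therefore has the same infimum as the input, and attains it if, and only if, the input does.

\medskip\noindent\emph{An expression for $F$.}
Apply Lemma~\ref{lem:dec} to each component of the hypergraph formed by the small constraints, with $Y$ removed. Let $K$ be a node of one of these decompositions, and let $\sigma$ assign an affine function of $u$ to each variable removed above $K$. Write $F_{K,\sigma}(u)$ for the minimum cost of the constraints of $K$ after substituting $u$ and $\sigma(u)$. Then $F$ is the sum of these functions over the roots. If $F_{K,\sigma}(u)$ is finite, it is the value of the affine cost of some selection at a vertex $v$ of the polytope defined by that selection.

Suppose that $K$ is a leaf, so that it has $n\leq\kappa\lambda$ variables. Choose a selection and $n$ of its inequalities whose matrix in these variables is non-singular. Read as equations, they have a solution $v(u)$ that is affine in $u$. The associated \emph{basic term} equals the cost of the selection at $v(u)$ if $v(u)$ lies in the selected pieces, and $+\infty$ otherwise. It is thus an affine function of $u$ restricted to a polyhedron. The function $F_{K,\sigma}$ is the minimum of these $L^{O(\kappa\lambda)}$ basic terms.

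Suppose that $K$ is an inner node, and let $y=y_K$. Choose $n\leq\kappa\lambda$ inequalities from the pieces of $K$ that together involve exactly $n$ variables of $K$, including $y$, and whose matrix in these variables is non-singular. Reading them as equations and solving for $y$ gives an affine function of $u$, which we call a \emph{candidate}. There are $L^{O(\kappa\lambda)}$ candidates. We claim that
\begin{equation}\label{eq:rec}
F_{K,\sigma}(u)=\min_{a\text{ candidate}}\ \sum_{K'\text{ child of }K}F_{K',\,\sigma\cup\{y\mapsto a\}}(u).
\end{equation}
Each sum is at least the left-hand side. So it suffices to show that the optimal vertex $v$ satisfies $v_y=a(u)$ for some candidate $a$.

Take a non-singular square system of inequalities of the selection that are tight at $v$. A non-zero term of its determinant matches each variable $x$ of $K$ with an inequality $I_x$ that involves $x$. Let $e(x)$ be the constraint that $I_x$ comes from. Starting with $Z=\{y\}$, add a variable $x$ of $K$ to $Z$ whenever it is involved in $I_{x'}$ for some $x'\in Z$. In the end, the inequalities $I_x$ for $x\in Z$ are independent and involve only the variables $Z$, so they form a non-singular system that determines $v_y$. To bound $|Z|$, grow a tree from $e(y)$ during this process: when $x$ is added on account of $x'$, and $e(x)$ is not yet a node, attach $e(x)$ to $e(x')$ with the label $x$. This is a linking tree, and the scopes of its nodes cover $Z$. Hence $|Z|\leq\kappa\lambda$, which proves~\eqref{eq:rec}.

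Unfolding~\eqref{eq:rec}, we obtain an expression for $F$ that is built from basic terms by minima and sums. Its height is at most $2\kappa$ and its size is $s=L^{O(\kappa^2\lambda)}$. Its coefficients have size $L^{O(1)}$, as in the proof of Theorem~\ref{thm:const}.

\medskip\noindent\emph{Minimising the expression.}
Using Lemma~\ref{lem:arr}, partition $\Q^p$ by the signs of the affine functions that define the domains of the basic terms. On each cell, every basic term is affine or identically $+\infty$. Suppose that on some cell this holds for all subexpressions of height at most $j$. Subdivide that cell by the signs of the at most $s^2$ differences of those that are affine. On each of the $s^{O(p)}$ resulting cells, the property holds up to height $j+1$. Every affine function that arises as a subexpression is a sum of at most $|E|$ basic terms, so the coefficients stay of polynomial size. After $2\kappa$ rounds we have
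\[s^{O(p\kappa)}=L^{O(\kappa^4\lambda^3)}\]
cells, on each of which $F$ is a known affine function or is $+\infty$.

For each cell on which $F$ is finite, and each of the at most $L^\lambda$ choices of pieces for the large constraints, problem~\eqref{eq:reduced} asks for the infimum of an affine function on a polyhedral set. We return the least of these infima. It is attained if, and only if, one of the subproblems with this value attains it.
\end{proof}

\section{Lower Bounds and Classification}

We first show that a large Helly number makes feasibility hard, and that the square in Theorem~\ref{thm:const} cannot be avoided. A constraint \emph{requires} a condition if its cost is $0$ where the condition holds and $+\infty$ elsewhere.

\begin{theorem}\label{thm:lowerfeas}
Under ETH there is $\gamma>0$ such that the following holds for all sufficiently large $k$.
\begin{enumerate}[(1)]
\item For every fixed hypergraph $H$ with $\kappa(H)\geq k$, feasibility on $H$ cannot be decided in time $O(L^{\gamma k})$.
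\item On the class of all hypergraphs with $\kappa\leq4k+2$, feasibility cannot be decided in time $O(L^{\gamma k^2})$, even if all constraints are binary.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $e_1,\dots,e_k$ be the nodes of a linking tree. Given sets $A_1,\dots,A_k$, let $e_i$ require $\partial_{e_i}\in A_i$, which is a disjoint union of $|A_i|$ polyhedra. Let all other cost functions be $0$. By~\eqref{eq:flow}, the instance is feasible if, and only if, $0\in A_1+\dots+A_k$. Now apply Lemma~\ref{lem:ksum}.

(2) Take a \textsc{3-Sat} formula with $\nu$ variables and put $n=2^{\lceil\nu/k^2\rceil}$. Divide the Boolean variables into $k^2$ blocks, so that an assignment to a block is encoded by one digit in base $n$. We use \emph{hub} variables $x_1,\dots,x_k\in[0,1)$, and store the blocks in the first $k$ digits of these $k$ numbers.

For each clause we introduce its own variables $y_0,\dots,y_k$. Number its literals by $s\in\{0,1,2\}$, and suppose that literal $s$ is stored in digit $d_s$ of the hub $x_{i_s}$. For $1\leq i\leq k$, a constraint on $\{x_i,y_0\}$ requires $x_i\in[0,1)$ and that, for some $s$,
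\[s\leq y_0<s+1,\qquad\text{and}\qquad y_0=s+x_i\ \text{ if }i=i_s.\]
For $1\leq l\leq k$, a constraint on $\{y_{l-1},y_l\}$ requires that, for some $s$ and some digit $j\in\{0,\dots,n-1\}$,
\[j\leq n(y_{l-1}-s)<j+1\qquad\text{and}\qquad y_l-s=n(y_{l-1}-s)-j.\]
Here we omit the pairs $(s,j)$ for which $l=d_s$ and the digit $j$ makes literal $s$ false. The integer part of $y_0$ thus chooses a literal $s$, and the $l$-th constraint on the path reads the $l$-th digit of $x_{i_s}$. The constraints of the clause can be satisfied exactly if the hubs make one of its literals true. So the instance is feasible if, and only if, the formula is satisfiable. For fixed $k$ its size is $2^{\nu/k^2}\nu^{O(1)}$.

All constraints are binary, so a linking tree is a path, and its labels form a simple path in the primal graph. Such a path contains at most $k$ hubs. It contains at most $k+1$ variables of the form $y_0$, since any two of them are separated by a hub. It can meet the pendant paths $y_1,\dots,y_k$ only at its two ends. Hence it has at most $4k+1$ variables, and $\kappa\leq4k+2$. An algorithm as in the statement would solve \textsc{3-Sat} in time $2^{\gamma\nu}\nu^{O(1)}$.
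\end{proof}

The second obstruction affects only exact optimisation. It already occurs for Helly number $2$.

\begin{proposition}\label{prop:star}
From an instance of \textsc{$k$-Sum}, with $k$ part of the input, one can compute in polynomial time PL cost functions $f_1,\dots,f_{k+1}$ with the following properties. They share one variable $x$, and each has at most $3k$ further variables, which occur nowhere else. The pieces of each $f_p$ are disjoint, closed and bounded, and there are at most $\max_l|A_l|$ of them. Finally, $\opt=0$ if $0\in A_1+\dots+A_k$, and $\opt>0$ otherwise.

In particular, the PL VCSP is NP-hard even if only one variable occurs in more than one constraint and every cost function has at most two pieces.
\end{proposition}

\begin{proof}
Write $A_l=\{a_{l,0},\dots,a_{l,n-1}\}$, repeating elements if necessary. Let $W=\max|a_{l,j}|$ and $N=2n-1$. Define functions $\tau,\alpha_1,\dots,\alpha_k,\rho$ on $[0,N]$ by
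\[\tau(i)=N\cdot(i\bmod2),\qquad\alpha_l(i)=a_{l,\lfloor i/2\rfloor},\qquad\rho(i)=(N+2W)\,i^2\]
at the integers, and by linear interpolation in between. Let $G=\bigcup_{j=0}^{n-1}[2j,2j+1]$. For $x\in[0,N]$ put $z_1^*=x$ and $z^*_{l+1}=\tau(z^*_l)$. On $[2j,2j+1]$ the function $\alpha_l$ equals $a_{l,j}$, and $\tau$ maps this interval onto $[0,N]$. The points $z_1^*,\dots,z_k^*$ can therefore be placed in any prescribed intervals of $G$. Hence $0\in A_1+\dots+A_k$ if, and only if, some $x$ satisfies
\begin{equation}\label{eq:orbit}
z_1^*,\dots,z_k^*\in G\qquad\text{and}\qquad\sum_{l=1}^k\alpha_l(z_l^*)=0.
\end{equation}

\medskip\noindent\emph{The domains.}
The function $f_p$ has the variable $z_1=x$ and its own copies of variables $z_2,\dots,z_p$ and $r_1,\dots,r_{p-1}$. Its domain is restricted by $z_1,\dots,z_p\in[0,N]$ and by
\begin{equation}\label{eq:relax}
|z_{l+1}-\tau(z_l)|\leq r_l-\rho(z_l),\qquad r_l\leq\rho(N)\qquad(1\leq l<p).
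\end{equation}
For $p\leq k$ we add the condition $z_p\in G$. For $p=k+1$ we instead add variables $s_1,\dots,s_k$ and the conditions
\begin{equation}\label{eq:sum}
|s_l-\alpha_l(z_l)|\leq r_l-\rho(z_l)\quad(1\leq l\leq k),\qquad s_1+\dots+s_k=0.
\end{equation}
The second differences of $\rho$ equal $2N+4W$, while those of $\tau$ and $\alpha_l$ are at most $2N$ and $4W$ in absolute value. So the functions $\rho\pm\tau$ and $\rho\pm\alpha_l$ are convex, and each is a maximum of $N$ affine functions. The first condition in~\eqref{eq:relax} says that $\pm z_{l+1}+(\rho\mp\tau)(z_l)\leq r_l$, which is thus a conjunction of $2N$ linear inequalities. The same applies to~\eqref{eq:sum}. Hence the domain of $f_{k+1}$ is a polytope. For $p\leq k$, the domain of $f_p$ is a disjoint union of $n$ polytopes, on each of which $\rho(z_p)$ is affine.

\medskip\noindent\emph{The costs.}
Let $c=2(N+2W)N^{k+1}$ and $\beta=2c+1$. Define weights by
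\begin{equation}\label{eq:weights}
w_{k+1}=1,\qquad w_l=\sum_{p=l+1}^{k+1}w_p\,\beta^{p-l}\quad(1\leq l\leq k).
\end{equation}
Explicitly, $w_l=\beta(2\beta)^{k-l}$ for $l\leq k$, so all numbers have polynomial size. Put $\theta_p=1$ for $p\leq k$ and $\theta_{k+1}=0$. On its domain, let
\[f_p=w_p\Big(\sum_{l<p}\beta^{p-l}r_l-\theta_p\,\rho(z_p)\Big).\]
We compare $f_p$ with the following function of $x$ alone:
\[f_p^*=w_p\Big(\sum_{l<p}\beta^{p-l}\rho(z_l^*)-\theta_p\,\rho(z_p^*)\Big).\]
By~\eqref{eq:weights}, each $\rho(z_l^*)$ has total coefficient $0$ in these functions, so $f_1^*+\dots+f_{k+1}^*=0$ identically.

Fix a point in the domain of $f_p$, and let $d_l=r_l-\rho(z_l)\geq0$, for $l<p$, be its \emph{slacks}. Since $\tau$ is $N$-Lipschitz, \eqref{eq:relax} gives $|z_{l+1}-z^*_{l+1}|\leq d_l+N|z_l-z_l^*|$. Since $\rho$ is $2(N+2W)N$-Lipschitz, it follows that
\[|\rho(z_l)-\rho(z_l^*)|\leq c\sum_{j<l}d_j\qquad(l\leq p).\]
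Consequently,
\[\frac{f_p-f_p^*}{w_p}\ \geq\ \sum_{j<p}d_j\Big(\beta^{p-j}-c\sum_{l=j+1}^{p}\beta^{p-l}\Big)\ \geq\ \sum_{j<p}d_j\,\beta^{p-j-1}(\beta-2c)\ \geq\ \sum_{j<p}d_j.\]
Summing over $p$, we see that the total cost of a feasible assignment is at least the sum of all its slacks. In particular it is non-negative.

If the total cost is $0$, then all slacks vanish. So every copy of $z_l$ equals $z_l^*$, we have $s_l=\alpha_l(z_l^*)$, and~\eqref{eq:orbit} holds. Conversely, if $x$ satisfies~\eqref{eq:orbit}, then $z_l=z_l^*$, $r_l=\rho(z_l^*)$ and $s_l=\alpha_l(z_l^*)$ define a feasible assignment of cost $\sum_pf_p^*=0$. As the pieces are polytopes, a finite infimum is attained, and the statement about $\opt$ follows.

For the last assertion, note that \textsc{Subset Sum} is the case $n=2$.
\end{proof}

This construction fits into every hypergraph of large arity index.

\begin{theorem}\label{thm:loweropt}
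Under ETH there is $\gamma>0$ such that, for all sufficiently large $k$ and every fixed hypergraph $H$ with $\lambda(H)\geq8k^2$, the infimum of instances on $H$ cannot be computed in time $O(L^{\gamma k})$. This holds even for non-negative cost functions.
\end{theorem}

\begin{proof}
Some component of $H$ has distinct constraints $e_1,\dots,e_{k+1}$ of arity at least $8k^2$. For each $p\leq k$ choose a shortest path from $e_{k+1}$ to $e_p$ in the incidence graph, and let $Z$ be the set of variables on these paths. A scope contains at most two variables of a shortest path, so $1\leq|S_{e_p}\cap Z|\leq2k$ for all $p\leq k+1$. Since $8k^2\geq2k+3k(k+1)$, we can greedily choose pairwise disjoint sets $U_p\subseteq S_{e_p}\setminus Z$ of size $3k$.

Let every constraint of $H$ require that its variables from $Z$ are equal. This forces all variables of $Z$ to take a common value $x$. To the constraint $e_p$ we add the function $f_p$ of Proposition~\ref{prop:star}, reading $x$ from $S_{e_p}\cap Z$ and taking its private variables from $U_p$. This instance on $H$ has the same infimum as the one in the proposition. Its size is polynomial in that of the \textsc{$k$-Sum} instance, with an exponent independent of $k$ and $H$. The $f_p$ are bounded on their domains, so adding known constants of polynomial size makes them non-negative. Now apply Lemma~\ref{lem:ksum}.
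\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithms are given by Theorems~\ref{thm:const}, \ref{thm:fptas} and~\ref{thm:exact}. If $\kappa$ is unbounded on $\HH$, then any polynomial-time test for feasibility contradicts Theorem~\ref{thm:lowerfeas}(1) for a suitable $H\in\HH$. If $\lambda$ is unbounded, then any exact polynomial-time algorithm contradicts Theorem~\ref{thm:loweropt} in the same way. If $\HH$ is recursively enumerable, a suitable $H$ can be computed from $k$. The two reductions then turn a polynomial-time algorithm into a fixed-parameter algorithm for \textsc{$k$-Sum}.
\end{proof}

Grohe's theorem also takes into account which constraints use the same relation. For feasibility, our classification extends to this setting. The hypergraph of a finite relational structure has one constraint for each tuple of each relation. The \emph{core} of the structure is its smallest homomorphically equivalent substructure; every endomorphism of a core is an automorphism.

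\begin{corollary}\label{cor:cores}
Let $\mathcal A$ be a class of finite relational structures of arbitrary arities. Consider the problem of deciding whether a given $A\in\mathcal A$ has a homomorphism to a given structure on $\Q$ whose relations are presented as finite unions of polyhedral sets. Under ETH, it can be solved in polynomial time if, and only if, the cores of the structures in $\mathcal A$ have bounded Helly number.
\end{corollary}

\begin{proof}
Suppose that the cores have Helly number at most $k$. In the decomposition of Lemma~\ref{lem:dec}, give each node $K$ the bag consisting of the variables removed above $K$, together with $y_K$ if $K$ is an inner node and with all variables of $K$ if it is a leaf. This is a tree decomposition, and the bag of $K$ is covered by the at most $k$ scopes of the nodes of $T_K$. So the cores have generalised hypertree width at most $k$. Chen and Dalmau~\cite{ChenDalmau} proved that, for fixed $k$, one can decide in polynomial time whether $A$ has a homomorphism to a given finite structure, provided that $A$ is homomorphically equivalent to a structure of generalised hypertree width at most $k$. We can thus compute the core of $A$ by deleting elements as long as $A$ still maps to the remaining substructure. We then apply Theorem~\ref{thm:const} to the core.

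For the converse we use the colouring argument of~\cite{Grohe}. Fix $A\in\mathcal A$ whose core $A_0$ has large Helly number, and name the elements of $A_0$ by distinct integers. Take an instance from the proof of Theorem~\ref{thm:lowerfeas}(1) on the hypergraph of $A_0$. After an affine change of each variable, we may assume that it has a solution with values in $[0,1)$ if it has one at all. Interpret a relation symbol as the set of all
\[(t_1+x_{t_1},\dots,t_r+x_{t_r}),\]
where $t$ is a tuple of that relation in $A_0$, and $x$ has values in $[0,1)$ and satisfies the constraint of $t$. Every solution $x$ gives a homomorphism $i\mapsto i+x_i$ from $A_0$. Conversely, the integer part of a homomorphism $h$ is an endomorphism $g$ of $A_0$, hence an automorphism, and the fractional part of $h\circ g^{-1}$ is a solution. Since $A$ and $A_0$ map to the same structures, the lower bound of Theorem~\ref{thm:lowerfeas}(1) carries over.
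\end{proof}

\section{Conclusion and Future Work}

Under ETH, we have classified all restrictions on the hypergraph of a PL VCSP. The Helly number decides whether feasibility and approximation are tractable, and together with the arity index it decides whether exact optimisation is tractable.

For feasibility on a class with largest Helly number $\kappa$, the best exponent lies between $\Omega(\kappa)$ and $O(\kappa^2)$, and both extremes occur. The first occurs for the class of all hypergraphs with $d$ variables, where $\kappa=d+1$, so the running time $L^{O(d)}$ of the method of~\cite{BMV} is optimal. The second occurs in Theorem~\ref{thm:lowerfeas}(2). We do not know a parameter that gives the exponent of every class up to a constant factor, and the gap for exact optimisation is wider.

Another question concerns pieces that are convex but not polyhedral, such as the feasible sets of semidefinite programs. Lemma~\ref{lem:dec} does not depend on the type of the constraints. However, the values on which Algorithm~\ref{alg:helly} branches would be algebraic numbers of possibly exponential degree, and one would need a version of the algorithm that tolerates approximating them.

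\end{document}
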